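\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{K}^L}
\newcommand{\KQ}{\mathcal{K}^Q}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ASTR}{\textsf{ASTR2}}
\DeclareMathOperator*{\average}{average}

\title{A short proof of the second-order complexity of an Adagrad-like
OFFO algorithm, and its range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the complexity theorem of Gratton
and Toint for \ASTR, a trust-region algorithm that uses no objective function
values. The theorem gives the rate $\mathcal{O}((k+1)^{-1/2})$ for the gradient
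norm and the rate $\mathcal{O}((k+1)^{-1/3})$ for a second-order optimality
measure. It was stated for all values in $(0,1)$ of two scaling exponents $\mu$
and $\nu$. One lemma and one summation are shown to prove it for all
$\mu\in(0,1]$ and $\nu\in(0,\frac12]$ at once. No case in which it is true is
lost: for every $\nu\in(\frac12,1)$, a bivariate example shows that both rates
fail.
\end{abstract}

{\small\noindent\textbf{Keywords:} objective-function-free optimization (OFFO),
Adagrad, trust regions, second-order optimality, worst-case complexity.}

\section{Introduction}

How much analysis is needed to show that a method which never looks at the
objective function finds second-order points as fast as a trust-region method
does? The question comes from the paper \cite{GT} of Gratton and Toint on
Objective-Function-Free Optimization (OFFO). Their \ASTR\ algorithm mixes
gradient steps with steps on a quadratic model. As in Adagrad \cite{DHS}, each
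kind of step is scaled by a power of a sum of past optimality measures, the two
exponents being $\mu$ and $\nu$. The proof of their main
result\footnote{Statements and numbers quoted from \cite{GT} are those of the
arXiv version dated 7 March 2022. We have not compared it with the journal
version.} \cite[Theorem~3.3]{GT} extends a first-order analysis (see
\cite{GJT1}). It sums the Taylor errors over all iterations and compares their
growth with that of the model decreases. This produces nine cases for
$(\mu,\nu)$, which are settled by eight appendix lemmas and the Lambert
function. Later second-order results without function values, such as
\cite{GJT2,LW,Zhu}, concern other algorithms, and we know of no other proof for
\ASTR.

We show that \emph{this comparison of growth rates can be dispensed with}. When
the scaling factor is above a fixed threshold, the Taylor error is at most half
of the model decrease of the same iteration. The other iterations contribute a
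bounded amount in total, because each contribution enters the sum that defines
the scaling factor. The use of such a threshold is due to Wu, Ward and Bottou
\cite{WuWB,WardWB}, who analyzed first-order methods with a single scaling
factor. Closest to our argument is its adaptation to coordinatewise Adagrad by
Traor\'e and Pauwels \cite[Lemmas~3 and~4]{TP}; see also \cite{GS} for a related
first-order trust-region method. We add a direct estimate for quadratic steps
and a summation that handles both kinds of step and all exponents together,
without asking whether or when each factor crosses the threshold.

The statement itself needs a correction. It is made in \cite{GT} for all
$\mu,\nu\in(0,1)$, but \emph{it is false whenever $\nu>\frac12$}. We prove it
for all the remaining exponents, and for $\mu=1$ as well. Its constant must also
be allowed to depend on three algorithmic parameters that \cite{GT} does not
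list.

Section~\ref{s:algo} recalls the algorithm and proves the only lemma we need.
The complexity theorem is proved in Section~\ref{s:adag}.
Section~\ref{s:sharp}, on which that proof does not rely, shows that the
corrections are necessary, and Section~\ref{s:concl} concludes.

\section{The \ASTR\ methods and their decrease property}\label{s:algo}

\subsection{Assumptions and optimality measures}

The problem is to minimize $f:\R^n\to\R$ without constraints. Norms are
Euclidean, and the assumptions are those of \cite{GT}.
\begin{description}
\item[AS.1:] $f$ is of class $C^2$, with gradient $g$ and Hessian $H$.
\item[AS.2:] $g$ and $H$ are Lipschitz on $\R^n$, with positive constants $L_1$
and $L_2$.
\item[AS.3:] $f\ge\flow$ on $\R^n$ for some real number $\flow$.
\end{description}
We write $f_k$, $g_k$ and $H_k$ for the values at an iterate $x_k$. The decrease
of the quadratic model along $d$ and the second-order optimality measure are
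\[
q_k(d)=-g_k^Td-\tfrac12d^TH_kd
\qquad\text{and}\qquad
\phi_k=\max_{\|d\|\le1}q_k(d).
\]
The only facts we borrow are the textbook consequences of AS.1 and AS.2
\cite[Section~1.2]{Nes}: $\|H_k\|\le L_1$ and, for all $s$,
\begin{equation}\label{taylor}
f(x_k+s)\le f_k+g_k^Ts+\frac{L_1}{2}\|s\|^2,
\qquad
f(x_k+s)\le f_k-q_k(s)+\frac{L_2}{6}\|s\|^3.
\end{equation}
Taking $s=-g_k/L_1$ in the first inequality and using AS.3 gives
\begin{equation}\label{gbound}
\|g_k\|^2\le2L_1(f_k-\flow).
\end{equation}

\subsection{The algorithm}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 2.1: \ASTR\ \cite{GT}}
\begin{description}
\item[Step 0: Data.] Choose $x_0\in\R^n$, $\tau,\chi\in(0,1]$ and $\xi\ge1$, and
let $k=0$.
\item[Step 1: Type of the iteration.] Evaluate $g_k$, $H_k$ and
$\hphi_k=\min[\phi_k,\xi]$. The iteration is \emph{linear} ($k\in\KL$) if
$\|g_k\|^2\ge\hphi_k^3$, and \emph{quadratic} ($k\in\KQ$) if not.
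\item[Step 2: Scaling.] Choose a scaling factor $w_k>0$.
\item[Step 3: Step.] If $k\in\KL$, take $s_k=-g_k/w_k$. If $k\in\KQ$, let
$\Delta_k=\hphi_k/w_k$ and take $s_k$ such that
\begin{equation}\label{step}
\|s_k\|\le\Delta_k\quad\text{and}\quad q_k(s_k)\ge\tau\,q_k(d)
\end{equation}
for every $d$ with $\|d\|\le\Delta_k$ that is a nonnegative multiple of $-g_k$
or, when $\lmin[H_k]<0$, of a chosen unit vector $u_k$ with
\begin{equation}\label{uk}
u_k^TH_ku_k\le\chi\lmin[H_k]\quad\text{and}\quad g_k^Tu_k\le0.
\end{equation}
\item[Step 4: Update.] Let $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and go to
Step~1.
\end{description}
\end{minipage}}
\end{center}

\noindent
Two comments relate this description to the original one.
\begin{enumerate}
\item In \cite{GT}, two factors $w_k^L$ and $w_k^Q$ are defined at every
iteration. Only one of them affects the step, and it is our $w_k$.
\item Condition \eqref{step} asks for a fraction $\tau$ of the Cauchy and
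eigen-point decreases. We require the latter only when there is negative
curvature, so every run of the original algorithm is covered.
\end{enumerate}

The analysis follows the single quantity
\[
c_k=\max\big[\|g_k\|^2,\hphi_k^3\big],
\]
which equals $\|g_k\|^2$ on $\KL$ and $\hphi_k^3$ on $\KQ$. Our lemma holds for
any choice of scaling factors. Its proof evaluates the model at two boundary
points, in the manner of the classical estimates of \cite[Chapter~6]{CGT}.

\begin{lemma}\label{l:decr}
Suppose that AS.1 and AS.2 hold. Then, for every $k$,
\begin{equation}\label{up}
f_{k+1}-f_k\le\Big(\frac{L_1}{2w_k^2}+\frac{L_2}{6w_k^3}\Big)c_k.
\end{equation}
If moreover $w_k\ge\omega:=\max\big[L_1+\xi,\;2L_2/(3\tau\chi)\big]$, then
\begin{equation}\label{down}
f_k-f_{k+1}\ge\frac{c_k}{2w_k}\quad(k\in\KL),
\qquad
f_k-f_{k+1}\ge\frac{\tau\chi\,c_k}{4w_k^2}\quad(k\in\KQ).
\end{equation}
\end{lemma}

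\begin{proof}
By \eqref{taylor},
\begin{equation}\label{both}
f_k-f_{k+1}\ge\frac{c_k}{w_k}-\frac{L_1c_k}{2w_k^2}\quad(k\in\KL),
\qquad
f_k-f_{k+1}\ge q_k(s_k)-\frac{L_2c_k}{6w_k^3}\quad(k\in\KQ).
\end{equation}
Since $q_k(s_k)\ge\tau q_k(0)=0$ on $\KQ$, this proves \eqref{up}. Since
$\omega\ge L_1$, it also proves the first part of \eqref{down}.

Now let $k\in\KQ$, so that $\hphi_k>0$, and let $w_k\ge\omega$. If
$\lmin[H_k]\le-\hphi_k$, then \eqref{uk} gives
\[
q_k(\Delta_ku_k)\ge\tfrac12\chi\hphi_k\Delta_k^2.
\]
If not, the definition of $\phi_k$ gives
$\hphi_k\le\phi_k\le\|g_k\|+\frac12\hphi_k$. Hence
$\|g_k\|\ge\frac12\hphi_k=\frac12w_k\Delta_k$ and
\[
q_k\Big(-\Delta_k\frac{g_k}{\|g_k\|}\Big)
\ge\|g_k\|\Delta_k-\tfrac12L_1\Delta_k^2
\ge\tfrac12(w_k-L_1)\Delta_k^2
\ge\tfrac12\hphi_k\Delta_k^2,
\]
because $w_k-L_1\ge\xi\ge\hphi_k$. In both cases \eqref{step} yields
$q_k(s_k)\ge\frac12\tau\chi\hphi_k\Delta_k^2=\frac12\tau\chi c_k/w_k^2$. As
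$L_2/(6w_k)\le\frac14\tau\chi$, the second part of \eqref{down} follows from
\eqref{both}.
\end{proof}

\section{Complexity with Adagrad-like scaling}\label{s:adag}

Fix $\varsigma>0$, $\vartheta_L,\vartheta_Q\in(0,1]$ and exponents $\mu,\nu>0$.
In our notation, the scaling rule (3.1)--(3.2) of \cite{GT}
reads\footnote{The summands are misprinted there with the index $k$ in place of
the summation index.}
\begin{equation}\label{scaling}
\begin{aligned}
&\vartheta_L\sigma_k^\mu\le w_k\le\sigma_k^\mu
&&\text{with}\quad\sigma_k=\varsigma+\sum_{j\le k,\;j\in\KL}c_j
&&\text{if }k\in\KL,\\
&\vartheta_Q\sigma_k^\nu\le w_k\le\sigma_k^\nu
&&\text{with}\quad\sigma_k=\varsigma+\sum_{j\le k,\;j\in\KQ}c_j
&&\text{if }k\in\KQ.
\end{aligned}
\end{equation}
In particular,
$w_k\ge w_{\min}:=\min[\vartheta_L\varsigma^\mu,\vartheta_Q\varsigma^\nu]$ for
all $k$.

\begin{theorem}\label{t:main}
Suppose that AS.1--AS.3 hold and that \ASTR\ is run with the scaling
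\eqref{scaling}, where $\mu\in(0,1]$ and $\nu\in(0,\frac12]$. Then there is a
constant $\kappa\ge1$, depending only on $f(x_0)-\flow$, $L_1$, $L_2$ and the
parameters $\varsigma,\tau,\chi,\xi,\mu,\nu,\vartheta_L,\vartheta_Q$, such that
$\sum_{j\ge0}c_j\le\kappa$. Consequently, for all $k\ge0$,
\begin{equation}\label{avg}
\average_{0\le j\le k}\|g_j\|^2\le\frac{\kappa}{k+1},
\qquad
\average_{0\le j\le k}\hphi_j^3\le\frac{\kappa}{k+1},
\end{equation}
and
\begin{equation}\label{min}
\min_{0\le j\le k}\|g_j\|\le\frac{\kappa}{(k+1)^{1/2}},
\qquad
\min_{0\le j\le k}\hphi_j\le\frac{\kappa}{(k+1)^{1/3}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $p=\max[\mu,2\nu]\le1$, and let $\calD=\{j\mid w_j\ge\omega\}$ be the set of
iterations to which \eqref{down} applies.

Consider any finite set of linear iterations outside $\calD$, and let $\ell$ be
the last of them. By \eqref{scaling}, their $c_j$ add up to at most
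$\sigma_\ell\le(\omega/\vartheta_L)^{1/\mu}$. The same reasoning applies to
quadratic iterations, and so
\begin{equation}\label{U}
\sum_{j\notin\calD}c_j\le
U:=\Big(\frac{\omega}{\vartheta_L}\Big)^{1/\mu}
  +\Big(\frac{\omega}{\vartheta_Q}\Big)^{1/\nu}.
\end{equation}

If $j\in\calD$, then $w_j\ge1$ and thus $\sigma_j\ge1$. Therefore \eqref{down}
and \eqref{scaling} give $f_j-f_{j+1}\ge\frac14\tau\chi c_j/\sigma_j^p$,
whatever the type of the iteration. Summing over $j<k$, and using \eqref{up} and
\eqref{U} outside $\calD$, we obtain for every $k\ge0$ that
\begin{equation}\label{sum}
f_k-\flow+\frac{\tau\chi}{4}\sum_{j<k,\;j\in\calD}\frac{c_j}{\sigma_j^p}
\;\le\;
\Gamma:=f_0-\flow+\Big(\frac{L_1}{2w_{\min}^2}+\frac{L_2}{6w_{\min}^3}\Big)U.
\end{equation}
In particular $f_k-\flow\le\Gamma$, so $c_k\le2L_1\Gamma+\xi^3$ by
\eqref{gbound}. Set
\[
z_0=\varsigma+U+2L_1\Gamma+\xi^3
\qquad\text{and}\qquad
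z_k=z_0+\sum_{j<k,\;j\in\calD}c_j.
\]
The bound on $c_k$ and \eqref{U} show that
$\sigma_k\le\varsigma+\sum_{j\le k}c_j\le z_k$ for all $k$. Hence, by
\eqref{sum} and AS.3,
\begin{equation}\label{int}
\int_{z_0}^{z_k}\frac{dt}{t^p}
\le\sum_{j<k}\frac{z_{j+1}-z_j}{z_j^p}
\le\sum_{j<k,\;j\in\calD}\frac{c_j}{\sigma_j^p}
\le\frac{4\Gamma}{\tau\chi}.
\end{equation}
Because $p\le1$, the integral of $t^{-p}$ diverges at infinity, and there is a
$\kappa\ge z_0\ge1$ with $\int_{z_0}^\kappa t^{-p}\,dt=4\Gamma/(\tau\chi)$. Then
$\sum_{j\le k}c_j\le z_k\le\kappa$ for all $k$. Dividing by $k+1$ gives
\eqref{avg}. Finally, \eqref{min} holds because a minimum is at most an average
and $\kappa\ge1$.
\end{proof}

\noindent
Comments:
\begin{enumerate}
\item The constant is explicit:
\[
\kappa=\Big(z_0^{1-p}+\frac{4(1-p)\Gamma}{\tau\chi}\Big)^{1/(1-p)}
\quad\text{if }p<1,
\qquad
\kappa=z_0\,e^{4\Gamma/(\tau\chi)}\quad\text{if }p=1.
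\]
It does not involve $n$. We have not tried to make it small, and do not claim
that it improves on the constants of \cite{GT}.
\item The nine cases of \cite{GT} come from the error sums
$\sum_{j\in\KL}c_j/\sigma_j^{2\mu}$ and $\sum_{j\in\KQ}c_j/\sigma_j^{3\nu}$, each
of which is estimated by a power, a logarithm or a constant. These sums do not
occur above, so the values $\mu=\frac12$ and $\nu=\frac13$ play no special role
and no implicit inequality has to be solved.
\item The set $\calD$ need not be an interval. This is why neither the
interleaving of the two types of iteration nor the lack of monotonicity of $w_k$
calls for a separate argument.
\item The comparison \eqref{int} is the classical one associated with the
Abel--Dini theorem on divergent series \cite{Knopp}.
\end{enumerate}

\section{Sharpness of the range of exponents}\label{s:sharp}

It remains to consider $\nu\in(\frac12,1)$. The proof in \cite{GT} deduces a
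bound on $b_k=2\sum_{j\le k,\,j\in\KQ}c_j$ from a bound on $b_k^{1-2\nu}$ (see
(3.13) there), and this deduction requires $\nu<\frac12$. Theorem~\ref{t:main}
shows that the conclusion survives at $\nu=\frac12$. For larger $\nu$ it does
not: the iterates may follow a ridge forever, even if the trust-region
subproblems are solved exactly.

\begin{theorem}\label{t:false}
Let $\nu\in(\frac12,1)$ and $\gamma\in(1-\nu,\frac12)$, and let the other
parameters take any admissible values. Run \ASTR\ from the origin, with $w_k$
equal to its upper bound in \eqref{scaling} and with quadratic steps that
maximize $q_k$ over the trust region. Then there are a function $f:\R^2\to\R$
satisfying AS.1--AS.3 and a constant $\beta>0$ such that
\[
\hphi_k=\xi\qquad\text{and}\qquad\|g_k\|\ge\frac{\beta}{(k+1)^\gamma}
\qquad\text{for all }k\ge0.
\]
Thus each of the four bounds in \eqref{avg} and \eqref{min} fails for large $k$,
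whatever the value of $\kappa$.
\end{theorem}

\begin{proof}
Let $\delta_k=\xi\big(\varsigma+(k+1)\xi^3\big)^{-\nu}$ and
$t_k=\sum_{j<k}\delta_j$, so that $\delta_k=\Theta(k^{-\nu})$ and
$t_k=\Theta(k^{1-\nu})$. We first build a smooth function $h:\R\to\R$, bounded
together with each of its derivatives, such that $-h'(t_k)=\Theta(k^{-\gamma})$
and, for all $k\ge0$,
\begin{equation}\label{ridge}
0<-h'(t_k)<1
\qquad\text{and}\qquad
0\le\big(h''(t_k)+2\xi\big)\delta_k\le-h'(t_k).
\end{equation}
Let $a=\gamma/(1-\nu)-1>0$. At $t_k$, the function $t^{-a}$ has a negative
derivative of size $\Theta(k^{-\gamma})$ and a positive second derivative that
tends to zero. Since $0<\gamma<\nu$, it satisfies \eqref{ridge} for all $k$ from
some $k_0\ge1$ on. For each $k<k_0$, the parabola
$-\frac12(t-t_k)-\xi(t-t_k)^2$ satisfies \eqref{ridge} at $t_k$. Multiply each
parabola by a smooth compactly supported cutoff equal to one near its point
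$t_k$, and multiply $t^{-a}$ by a smooth cutoff supported in $(0,\infty)$ and
equal to one near $[t_{k_0},\infty)$. If the supports are chosen disjoint, the
sum of these finitely many products is a suitable $h$.

The function
\[
f(t,y)=h(t)+2\xi\cos y
\]
satisfies AS.1--AS.3. Suppose that $x_k=(t_k,0)$ and that all earlier iterations
were quadratic with $\hphi_j=\xi$, as is the case for $k=0$. Then
$g_k=(h'(t_k),0)$ and
\[
q_k(d)=\Big[-h'(t_k)\,d_1-\tfrac12\big(h''(t_k)+2\xi\big)d_1^2\Big]+\xi\|d\|^2.
\]
Taking $d=(0,1)$ shows that $\hphi_k=\xi$. Since $\|g_k\|<1\le\xi$, the
iteration is quadratic, and $\Delta_k=\delta_k$. By \eqref{ridge}, the bracket
is strictly increasing in $d_1$ on $[-\delta_k,\delta_k]$. The last term is
largest on the boundary of the trust region. The unique maximizer of $q_k$ in
this region is therefore $(\delta_k,0)$, and $x_{k+1}=(t_{k+1},0)$. By
induction, $\hphi_k=\xi$ and $\|g_k\|=-h'(t_k)$ for all $k$. The latter numbers
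are positive and of order $k^{-\gamma}$, which provides $\beta$.
\end{proof}

We finally turn to $\vartheta_L$, $\vartheta_Q$ and $\chi$. They enter our
constant but are missing from the list in \cite[Theorem~3.3]{GT}, although the
first two appear in the constants of its proof. None of them can be left out.
\begin{enumerate}
\item Let $w_0$ equal its lower bound in \eqref{scaling}. For $f(x)=\frac12x^2$
and $x_0=1$, the first iteration is linear and $|g_1|=|1-1/w_0|$, which is
unbounded as $\vartheta_L\to0$. For $f(x)=\frac12x^2+2\cos x$ and $x_0=0$, it is
quadratic, and the exact step $s_0=1/(2w_0)$ gives $|g_1|\ge1/(2w_0)-2$, which
is unbounded as $\vartheta_Q\to0$.
\item Let $\varsigma=\xi=\vartheta_L=\vartheta_Q=1$, $\tau=\frac14$ and
$\chi\le\frac14$. Take $f(t,y)=\cos y-\sin(\chi t)$ and $x_0=(0,0)$, for which
$f(x_0)$, $\flow$, $L_1$ and $L_2$ can be taken independent of $\chi$. If
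$x_k=(t,0)$ with $0\le\chi t\le1$, then $\hphi_k\ge\frac12$ and
$\|g_k\|\le\chi$, so the iteration is quadratic, with $\Delta_k\le1$. Since
$H_k$ has the eigenvalue $-1$ and a nonnegative one, we may choose $u_k$ with
$u_k^TH_ku_k=-\chi$. Then $q_k(d)\le\frac32\chi\Delta_k$ for every $d$ in
\eqref{step}, whereas $s_k=(\Delta_k,0)$ gives
$q_k(s_k)\ge\chi\Delta_k(\cos1-\frac12\chi)\ge\frac38\chi\Delta_k$. This step is
therefore admissible. Taking it each time keeps $\hphi_k\ge\frac12$ for all
$k\le1/\chi$, so \eqref{avg} forces $\kappa\ge1/(8\chi)$.
\end{enumerate}

\section{Conclusions}\label{s:concl}

The complexity of \ASTR\ with Adagrad-like scaling rests on two facts: a large
scaling factor guarantees descent, and the optimality measures at iterations
with a small factor have a bounded sum. Together with the example of
Section~\ref{s:sharp}, they settle the theorem of \cite{GT} on its whole stated
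range: for $\mu,\nu\in(0,1)$, its rates hold for all problems satisfying
AS.1--AS.3 if and only if $\nu\le\frac12$. We have not examined the ``divergent
stepsize'' variant of \cite{GT}, nor the best possible dependence of $\kappa$ on
the data.

\end{document}
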